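\documentclass[reqno]{amsart}
\usepackage{natbib,amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\e{\epsilon}
\def\tF{\bar F}

\begin{document}

\title[Limits of superposed Poisson traffic]{On the limits of superposed
Poisson traffic:\\ necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cumulative load of independent infinite source Poisson streams
with positive transmission rates, finite total intensity and a finite mean
number of active sessions. The number of streams, their intensities and their
joint laws of duration and rate may depend arbitrarily on the time scale. With
centering linear in time, three properties are equivalent: convergence of the
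one-dimensional marginals at a dense set of times, convergence in the $M_1$
topology, and convergence of an explicit drift and an explicit finite measure.
We describe all limits. In the regularly varying setting of L\'opez-Oliveros
and Resnick, we replace their assumption on the proportions of the streams by
a necessary and sufficient one. We also settle the case, left open there, of
independent durations and rates with the same tail index in $(1,2)$. The limit
can then be the sum of a stable L\'evy motion and an independent Poisson
Telecom process.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Traffic on a network link is commonly described through sessions, each with a
starting time, a duration and a transmission rate. Suppose that sessions start
at Poisson times and have heavy tailed durations. The load accumulated over a
long window is then close to fractional Brownian motion (fBm) if arrivals are
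frequent, and to stable L\'evy motion if they are rare \citep{MRRS}.
Intermediate intensities and heavy tailed rates lead to Telecom processes; see
\citet{KT} and \citet[Chapter 3]{Lif}.

A real link carries several kinds of traffic at once. \citet{LR} showed that
the same limits hold, in the sense of finite dimensional distributions, for
finitely many streams with regularly varying durations and a common law of
rates. They assume that rates are independent of durations, and that the
streams with the heaviest duration tail keep a positive proportion of the
sessions. They leave open the case where durations and rates have the same
tail index in $(1,2)$.

Related work treats non-Poisson arrivals \citep{MS}, rates that are truncated
powers of the duration \citep{PS}, shot noise and regenerative inputs
\citep{LPS}, and integrated trawl and mixed moving average processes
\citep{TT,GM}. Functional convergence in particular regimes is proved by
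\citet{RvdB} and \citet{BD}, among others. Several of these papers allow
arrivals or pulses that we do not consider. They give sufficient conditions
for particular limits. We know of no earlier criterion that decides
convergence for an arbitrary sequence of Poisson networks.

This paper
\begin{itemize}
\item gives such a criterion and lists all limits, assuming only positive
rates, finite intensity, finite mean duration and linear centering
(Theorem \ref{thm:main});
\item shows, under the same assumptions, that convergence of one-dimensional
marginals already implies functional convergence (Theorem \ref{thm:main});
\item finds the limits of a regularly varying stream with independent rates
for all tail indices in $(1,2)$, equal or not (Theorem \ref{thm:one});
\item determines exactly when the conclusion of \citet{LR} holds in their
setting (Theorem \ref{thm:sharp}).
\end{itemize}

An example shows why proportions of sessions are not the decisive quantity.
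Take two streams with unit rates and duration tails $y^{-\alpha_1}$ and
$y^{-\alpha_2}$, $y\ge1$, where $1<\alpha_1<\alpha_2<2$. At time scale $T$ let
their intensities be $T^{\alpha_1}$ and $T^{\kappa}$. The first stream keeps a
positive proportion of the sessions only if $\kappa\le\alpha_1$. Yet by
Theorem \ref{thm:sharp} the limit is an fBm with Hurst exponent
$(3-\alpha_1)/2$ exactly when $\kappa<\alpha_2$. At $\kappa=\alpha_2$ the
limit is a sum of two independent fBms with different exponents.

Several ingredients are borrowed. The Poisson integral representation is that
of \citet{KT}. Our canonical measure is a two-variable version of Khinchine's
measure for infinitely divisible laws \citep{GK}. The derivative formula
\eqref{eq:second} extends a known expression for the cumulant function of the
Poisson Telecom process \citep{GaK,KML}. The use of positivity to obtain $M_1$
tightness goes back to \citet{AT} and \citet{RvdB}; \citet{LoR} deduce $M_1$
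convergence from finite dimensional convergence for associated sequences with
stable L\'evy limits. At the boundary analogous to equal tail indices,
\citet{TT} obtain a stable L\'evy limit for trawl processes with a symmetric
stable basis.

Section \ref{sec:model} sets up the model and recalls the earlier theorem.
Section \ref{sec:main} proves the general criterion, and Section \ref{sec:rv}
applies it to regularly varying streams. The supporting lemmas are collected
in Section \ref{sec:tech}.

\subsection{Notation}
The time scale $T$ runs through an arbitrary sequence tending to infinity.
Limits are taken along it unless stated otherwise.

\smallskip
\noindent\begin{tabular}{l p{0.76\textwidth}}
$\tF$, $RV_\kappa$ & The tail $1-F$; the regularly varying functions of index
$\kappa$.\\
$\mathrm{PRM}(\mu)$ & A Poisson random measure with mean measure $\mu$.\\
$K(f)$, $\|K\|$ & The integral $\int f\,dK$; the total mass of $K$.\\
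$\pi_\kappa$ & The measure $\kappa x^{-\kappa-1}dx$ on $(0,\infty)$.\\
$w(x)$ & The function $x^2/(1+x^2)$.\\
$\cE$ & The space $[0,\infty]\times[0,\infty)$, with points $(u,x)$.\\
$L_t(s,u)$ & The length of $[0,t]\cap[s,s+u]$.\\
$\Rightarrow$ & Convergence in law.\\
$\mathbb D$ & $D[0,\infty)$ with Skorokhod's $M_1$ topology; see \citet{Wh}.\\
$\mathbb C$ & $C[0,\infty)$ with locally uniform convergence.\\
$B_H$ & Standard fBm with Hurst exponent $H$.\\
$\sigma_\alpha^2$ & The constant $2/((\alpha-1)(2-\alpha)(3-\alpha))$.\\
$\Lambda_\kappa$ & Mean zero stable L\'evy motion with L\'evy measure
$\pi_\kappa$, $1<\kappa<2$.\\
$Y_{\alpha,G}(t)$ & The integral of $rL_t(s,u)$ against a compensated
$\mathrm{PRM}(ds\,\pi_\alpha(du)\,G(dr))$. This is the Poisson Telecom process
for finite $G$, and the stable Telecom process for $G=\pi_\beta$.
\end{tabular}

\section{The model and its canonical measure}\label{sec:model}

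For each $T$ the network consists of finitely or countably many independent
streams. Everything in the following list may depend on $T$.
\begin{itemize}
\item Sessions of stream $j$ start at the points of a Poisson process on $\R$
with intensity $\lambda_j>0$.
\item Their (duration, rate) pairs are iid copies of a vector
$(D_j,R_j)\in(0,\infty)^2$ and are independent of the starting times. The
joint law of $D_j$ and $R_j$ is arbitrary.
\item The sum $\sum_j\lambda_j(1+ED_j)$ is finite.
\end{itemize}
Let $\lambda=\sum_j\lambda_j$, and let $(D,R)$ have the mixture law with
weights $\lambda_j/\lambda$. Its marginals are $F_D$ and $F_R$. The sessions
of all streams form $N=\mathrm{PRM}(\lambda\,ds\,P(D\in du,R\in dr))$. Given
$a=a(T)>0$ and $c=c(T)\in\R$, the cumulative load and its normalized version
are
\begin{equation}\label{eq:X}
A(t)=\int rL_t(s,u)\,N(ds,du,dr),\qquad X_T(t)=\frac{A(Tt)-ct}{a}.
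\end{equation}
Only finitely many sessions meet a bounded interval, so $X_T$ is continuous.

Call stream $j$ \emph{regular with indices} $(\alpha_j,\beta_j)$ if the
following hold:
\begin{itemize}
\item $D_j$ and $R_j$ are independent, and their laws do not depend on $T$;
\item the tail $\tF_j$ of $D_j$ is in $RV_{-\alpha_j}$, with $1<\alpha_j<2$;
\item either the tail of $R_j$ is in $RV_{-\beta_j}$ with $1<\beta_j<2$, or
$ER_j^2<\infty$ and $\beta_j:=2$.
\end{itemize}

\noindent\textbf{Setting (LR).} There is a fixed finite number of regular
streams. They share one rate law, of index $\beta$, and
$\alpha_*:=\min_j\alpha_j<\beta$. Moreover $\lambda T\to\infty$, $c=EA(T)$ and
\[
q:=\lambda T\tF_D(T)\to q_0\in[0,\infty].
\]
Let $b_D(y)=\inf\{v:y\tF_D(v)\le1\}$ and define $b_R$ likewise. The
normalization $a$, and processes $X^{[\alpha]}$ for $1<\alpha<\beta$, are as
follows.
\[
\begin{array}{l|l|l}
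\text{growth} & a & X^{[\alpha]}\\ \hline
q_0=\infty,\ \beta=2 & T\sqrt q & (ER^2)^{1/2}\sigma_\alpha B_{(3-\alpha)/2}\\
q_0=\infty,\ \beta<2 & Tb_R(q) & Y_{\alpha,\pi_\beta}\\
0<q_0<\infty & T & Y_{\alpha,q_0F_R}\\
q_0=0 & b_D(\lambda T) & (ER^\alpha)^{1/\alpha}\Lambda_\alpha
\end{array}
\]

\begin{thm}\label{thm:LR}\citep[Theorem 3.1]{LR}.
In Setting (LR), the finite dimensional distributions of $X_T$ converge to
those of $X^{[\alpha_*]}$ provided that
\begin{equation}\label{eq:LR}
\liminf_{T\to\infty}\ \max_{j:\alpha_j=\alpha_*}\lambda_j/\lambda>0.
\end{equation}
\end{thm}

Our proofs do not use this theorem. We now return to the general model and put
\[
U=D/T,\qquad V=R(D\wedge T)/a.
\]
Thus $V$ is the largest normalized volume that a session can place in a window
of length $T$. The \emph{canonical pair} $(d_T,K_T)$ consists of the number
and the finite measure on $\cE$ given by
\begin{equation}\label{eq:pair}
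\begin{aligned}
d_T&=\lambda T\,E\Big[(U\vee1)\frac{V}{1+V^2}\Big]-\frac ca,\\
K_T(f)&=\lambda T\,E\big[(U\vee1)\,w(V)f(U,V)\big].
\end{aligned}
\end{equation}
We have $K_T=\sum_jK_T^{(j)}$, where $K_T^{(j)}$ is computed from stream $j$
alone with the same $a$. For fixed $a$, the measure $K_T^{(j)}$ is
proportional to $\lambda_j$.

To describe the limits, define the kernels
\begin{gather*}
k_t(s,u)=\frac{L_t((u\vee1)s,u)}{u\wedge1},\quad 0<u<\infty,\\
k_t(s,0)=1_{(0,t]}(s),\qquad k_t(s,\infty)=t1_{(-1,0]}(s),
\end{gather*}
and the function
\[
\psi(x,y)=\frac1{w(x)}\Big(e^{ixy}-1-\frac{ixy}{1+x^2}\Big),\quad x>0,
\qquad\psi(0,y)=-\frac{y^2}2 .
\]
For $d\in\R$ and a finite measure $K$ on $\cE$, let $Z=Z_{d,K}$ be the process
with
\begin{equation}\label{eq:chf}
\ln Ee^{i\sum_lz_lZ(t_l)}
=id\sum_lz_lt_l+\int_\cE\int_\R\psi\Big(x,\sum_lz_lk_{t_l}(s,u)\Big)ds\,K(du,dx).
\end{equation}
It exists and has a c\`adl\`ag version, by Lemmas \ref{lem:fidi} and
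\ref{lem:paths}.

\section{Convergence of the aggregated cumulative load}\label{sec:main}

We write $(d_T,K_T)\to(d,K)$ if $d_T\to d$ and $K_T(f)\to K(f)$ for every
bounded continuous $f$ on $\cE$.

\begin{thm}\label{thm:main}
Let $X_T$ be given by \eqref{eq:X} in the general model of Section
\ref{sec:model}.
\begin{enumerate}[(a)]
\item The following are equivalent.
\begin{enumerate}[(i)]
\item $X_T(t)$ converges in law for each $t$ in a dense subset of
$(0,\infty)$.
\item $(d_T,K_T)\to(d,K)$ for some $d\in\R$ and some finite measure $K$.
\item $X_T$ converges in law in $\mathbb D$.
\end{enumerate}
The limit is then $Z_{d,K}$, and all finite dimensional distributions
converge.
\item Every pair $(d,K)$ arises in this way. Different pairs give different
laws.
\item If (ii) holds, then $X_T$ converges in law in $\mathbb C$ if and only if
\begin{equation}\label{eq:nojump}
K(\{0\}\times(0,\infty))=0.
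\end{equation}
\item The laws of $X_T$ are relatively compact on $\mathbb D$ if and only if
$\{X_T(t)\}$ is tight for one $t>0$.
\end{enumerate}
\end{thm}

The proof rests on three facts from Section \ref{sec:tech}. One marginal
controls the size of the canonical pair (Lemma \ref{lem:compact}). The
marginals together determine the pair (Lemma \ref{lem:unique}). The pair
controls the oscillations of the paths (Lemma \ref{lem:paths}).

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part (a).} By Lemmas \ref{lem:fidi} and \ref{lem:paths}, (ii) implies
(iii) and the statement about the limit. Convergence in $\mathbb D$ gives
convergence of the marginals outside a countable set of times, so (iii)
implies (i).

Assume (i). By Lemma \ref{lem:compact}, every subsequence of $(d_T,K_T)$ has a
convergent subsequence. Let $(d,K)$ and $(d',K')$ be two limit points. By
Lemma \ref{lem:fidi}, $Z_{d,K}(t)$ and $Z_{d',K'}(t)$ have the same law for a
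dense set of $t$. By stochastic continuity this holds for all $t$. Lemma
\ref{lem:unique} gives $(d,K)=(d',K')$, and (ii) follows.

\emph{Part (b).} Combine Lemmas \ref{lem:fidi} and \ref{lem:unique}.

\emph{Part (c).} Sufficiency is part of Lemma \ref{lem:paths}. Together with
(b), it shows that $Z_{d,K}$ is continuous whenever \eqref{eq:nojump} holds.
Now let $K_0$ be the restriction of $K$ to $\{0\}\times(0,\infty)$, and
suppose $K_0\ne0$. Then $Z_{d,K}$ is the independent sum of the continuous
process $Z_{d,K-K_0}$ and of $Z_{0,K_0}$. The latter is a L\'evy process with
nonzero L\'evy measure. So the limit has jumps, and convergence in
$\mathbb C$ fails.

\emph{Part (d).} Sufficiency follows from Lemma \ref{lem:compact} and (a).
Conversely, by (a), every marginal converges along any subsequence that
converges in $\mathbb D$.
\end{proof}

\noindent\textbf{Consequences of Theorem \ref{thm:main}.}
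Splitting $K$ in \eqref{eq:chf} writes each limit as a sum of four independent
processes:
\begin{itemize}
\item the edge $u=0$ gives a L\'evy process without negative jumps;
\item the edge $u=\infty$ gives a line with infinitely divisible random slope;
\item the rest of the edge $x=0$ gives a Gaussian process;
\item the interior gives a Poisson integral of Telecom type.
\end{itemize}
No choice of streams produces anything else. For the Gaussian approximation,
it is enough to examine a single window.

\begin{cor}\label{cor:gauss}
In the general model, suppose that $X_T(1)\Rightarrow N(0,1)$. Then the laws
of $X_T$ are relatively compact on $\mathbb C$, and every limit point is a
centered Gaussian process with stationary increments. In particular,
$X_T\Rightarrow B_H$ in $\mathbb C$ if and only if
$X_T(t)\Rightarrow N(0,t^{2H})$ for all rational $t>0$.

The hypothesis holds with $c=EA(T)$ and $a^2=\operatorname{Var}A(T)$ if all
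rates are independent of the durations and have one fixed law of finite
variance, and $\lambda TP(D>T)\to\infty$.
\end{cor}

\begin{proof}
By Lemma \ref{lem:compact}, the canonical pairs are relatively compact and
every limit point has $K(\{x>0\})=0$. Then $Z_{d,K}$ is Gaussian with mean
$dt$, so $d=0$, and Theorem \ref{thm:main}(c) applies. A continuous centered
Gaussian process with stationary increments, started at $0$, is determined by
its variances at rational times. This gives the statement on $B_H$.

For the last assertion, note that $\int L_T(s,u)^2ds\ge2T^3/3$ when $u>T$.
Hence $(a/T)^2\ge\frac23ER^2\lambda TP(D>T)\to\infty$. The variable $X_T(1)$
is centered compound Poisson with variance one. Since $L_T\le T$, its L\'evy
measure $\Pi_T$ satisfies
\[
\int_{y>\e}y^2\,\Pi_T(dy)\le E[R^2;R>\e a/T]/ER^2\to0,\qquad\e>0.
\]
This is Lindeberg's condition.
\end{proof}

Density of the set of times cannot be dropped from (i). Let $g$ be the density
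of $\pi_\alpha$, $1<\alpha<2$. The measure $(u\vee1)(u\wedge1)^2g(u)du$ on the
edge $x=0$ gives a Gaussian process with variance
\[
\int_0^\infty\big(u^2t-u^3/3+(u-t)_+^3/3\big)g(u)\,du .
\]
Let $\eta\ne0$ be smooth, supported in a given compact subinterval of
$(0,\infty)$, and so small that $g+\eta''''/2\ge0$. Replacing $g$ by
$g+\eta''''/2$ adds $\eta(t)$ to the variance. Alternating between
approximations of these two processes gives a divergent sequence whose
marginals converge outside the subinterval.

\section{Regular streams with arbitrary indices and intensities}\label{sec:rv}

In this section $c=EA(T)$, which means $d_T=-\int x\,dK_T$. Write $Z_K$ for
$Z_{d,K}$ with $d=-\int x\,dK$. Write $K_T\to_1K$ if $K_T(f)\to K(f)<\infty$
for all continuous $f$ with $0\le f\le C(1+x)$ for some $C$. By Theorem
\ref{thm:main}, $K_T\to_1K$ implies $X_T\Rightarrow Z_K$ in $\mathbb D$. Set
$\hat f(u,x)=w(x)f(u,x)$ and
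\begin{align*}
K^\Lambda_\kappa(f)&=\int\hat f(0,x)\,\pi_\kappa(dx),\\
K^Y_{\alpha,G}(f)&=\iint(u\vee1)\hat f(u,r(u\wedge1))\,\pi_\alpha(du)G(dr),\\
K^B_\alpha(f)&=\int(u\vee1)(u\wedge1)^2f(u,0)\,\pi_\alpha(du).
\end{align*}
Substitution in \eqref{eq:chf} shows that the corresponding processes $Z_K$
are $\Lambda_\kappa$, $Y_{\alpha,G}$ and $\sigma_\alpha B_{(3-\alpha)/2}$.

We begin with one regular stream with indices $(\alpha,\beta)$. Let $S=RD$ be
the session size and $\gamma=\alpha\wedge\beta$. We use two facts about
independent positive variables $\xi,\xi'$, where the tail of $\xi$ is in
$RV_{-\kappa}$.
\begin{itemize}
\item If $\xi'$ has a moment of order above $\kappa$, then
$P(\xi\xi'>y)\sim E(\xi')^\kappa P(\xi>y)$ \citep{Br}.
\item If the tail of $\xi'$ is in $RV_{-\kappa}$, so is that of $\xi\xi'$
\citep{EG}.
\end{itemize}
Hence $\tF_S\in RV_{-\gamma}$ in all cases. Put
\[
q=\lambda T\tF_D(T),\qquad Q=\lambda T\tF_S(T),\qquad
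G_T(y)=P(R(D\wedge T)>y).
\]
If $\alpha<\beta$ then $Q\sim qER^\alpha$. In general $q=O(Q)$, because
$\tF_S(T)\ge\tF_R(r)\tF_D(T/r)$ for each $r>0$. It is $Q$ that separates the
regimes for all values of the indices.

\begin{thm}\label{thm:one}
Consider one regular stream with indices $(\alpha,\beta)$, centered by its
mean, and let $\lambda T\to\infty$.
\begin{enumerate}[(a)]
\item If $Q\to0$ and $\lambda T\tF_S(a)\to1$, then $K_T\to_1K^\Lambda_\gamma$.
\item If $Q\to Q_0\in(0,\infty)$, $q\to q_0$ and $a=T$, then
$q_0ER^\alpha\le Q_0$, with $0\cdot\infty=0$, and
\[
K_T\to_1K^Y_{\alpha,q_0F_R}+(Q_0-q_0ER^\alpha)K^\Lambda_\gamma .
\]
\item Let $Q\to\infty$.
\begin{enumerate}[(i)]
\item If $\beta=2$ and $a=T\sqrt q$, then $K_T\to_1ER^2\,K^B_\alpha$.
\item If $\alpha<\beta<2$ and $q\tF_R(a/T)\to1$, then
$K_T\to_1K^Y_{\alpha,\pi_\beta}$.
\item If $\beta\le\alpha$ and $\lambda TG_T(a)\to1$, then
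$K_T\to_1K^\Lambda_\beta$.
\end{enumerate}
\end{enumerate}
In each case such an $a$ exists, and $X_T$ converges in $\mathbb D$ to the
corresponding process. It converges in $\mathbb C$ exactly when no term
$K^\Lambda$ is present.
\end{thm}

For $\alpha\ne\beta$ these limits go back to \citet{KT}. The new case is
$\alpha=\beta$, and one proof covers both.

\begin{proof}
Fix a continuous $f$ with $0\le f\le1+x$, so that $\hat f\le2(x\wedge x^2)$.
For $0<\e<1$ put $\Delta_\e(x)=\sup_{u\le\e}|\hat f(u,x)-\hat f(0,x)|$. This
function is continuous and at most $2(x\wedge x^2)$. By dominated convergence,
$\pi_\gamma(\Delta_\e)\to0$ as $\e\downarrow0$. Except in (c)(iii), the
existence of $a$ is immediate from regular variation.

\emph{Parts (a) and (b).} In (a) put $Q_0=1$ and $q_0=0$. In both parts
$a\to\infty$, $\lambda T\tF_S(a)\to Q_0$ and $q\to q_0$. We claim that
\begin{align}
K_T(f1_{\{u>\e\}})&\to q_0\int_\e^\infty(u\vee1)E\hat f(u,R(u\wedge1))\,
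\pi_\alpha(du),\label{eq:long1}\\
\lambda TE[\hat f(0,S/a);U>\e]&\to q_0\int_\e^\infty E\hat f(0,Ru)\,
\pi_\alpha(du).\label{eq:long2}
\end{align}
In (b), both integrands are continuous and at most $2uER$, so Lemma
\ref{lem:kar} applied to $D$ proves the claim. In (a), we use $(U\vee1)V=S/a$.
For any $y>0$, both left sides are at most twice
\[
\lambda TE[S/a;U>\e]\le y\lambda TP(U>\e)+\lambda TE[S/a;S>ya].
\]
The first term on the right is $O(q)$ and tends to $0$. The second tends to
$\gamma y^{1-\gamma}/(\gamma-1)$. Letting $y\to\infty$ proves the claim.

Lemma \ref{lem:kar} applied to $S$, together with \eqref{eq:long2}, gives
\begin{equation}\label{eq:short}
\lambda TE[\hat f(0,S/a);U\le\e]\to
Q_0K^\Lambda_\gamma(f)-q_0\int_\e^\infty E\hat f(0,Ru)\,\pi_\alpha(du).
\end{equation}
As $\e\downarrow0$, the last integral increases to
$ER^\alpha K^\Lambda_\alpha(f)$. If $q_0>0$, then $\tF_D(T)/\tF_S(T)$ has a
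positive limit, which forces $\gamma=\alpha$. The left side of
\eqref{eq:short} is nonnegative, so $q_0ER^\alpha\le Q_0$. This also makes
$K^Y_{\alpha,q_0F_R}(1+x)$ finite, since the region $u\le1$ contributes at
most $2q_0ER^\alpha\pi_\alpha(x\wedge x^2)$.

On $\{U\le\e\}$ we have $V=S/a$. Hence $K_T(f1_{\{u\le\e\}})$ differs from the
left side of \eqref{eq:short} by at most $\lambda TE\Delta_\e(S/a)$, which
tends to $Q_0\pi_\gamma(\Delta_\e)$. Add \eqref{eq:long1} and let
$\e\downarrow0$.

\emph{Parts (c)(i) and (c)(ii).} Here $q\to\infty$ and $b:=a/T\to\infty$. Fix
$\kappa\in(\alpha,\beta)$ and define
\[
m_T(du)=(u\wedge u^\kappa)\frac{P(U\in du)}{\tF_D(T)},\qquad
n_T(dy)=q\,(y^2\wedge y^\kappa)P(R/b\in dy).
\]
By Lemma \ref{lem:kar}, $m_T\to(u\wedge u^\kappa)\pi_\alpha(du)$ weakly on
$(0,\infty)$. The measures $n_T$ converge weakly on $[0,\infty)$. In (i) the
limit is $ER^2\delta_0$, by dominated convergence. In (ii) it is
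$(y^2\wedge y^\kappa)\pi_\beta(dy)$, by Lemma \ref{lem:kar}. Now
\[
K_T(f)=\iint\frac{\hat f(u,y(u\wedge1))}{(u\wedge1)^\kappa(y^2\wedge y^\kappa)}
\,m_T(du)\,n_T(dy).
\]
The integrand is at most $2$, because $\hat f\le2(x^2\wedge x^\kappa)$. It
extends continuously to $y=0$ with value $(u\wedge1)^{2-\kappa}f(u,0)$. Weak
convergence of $m_T\otimes n_T$ gives both assertions.

\emph{Part (c)(iii).} Splitting according to whether $D\le T$ shows that
\begin{equation}\label{eq:G}
\tF_R(C)\tF_S(y)\le G_T(y)\le\tF_S(y),\qquad 0<y\le CT.
\end{equation}
So $\lambda TG_T(CT)\to\infty$ for each $C$. Consequently $b:=a/T\to\infty$
for any $a$ with $\lambda TG_T(a)$ bounded. Since
$G_T(y)=E\tF_R(y/(D\wedge T))$, we have $G_T(vy)/G_T(y)\to v^{-\beta}$ for
$v>0$ whenever $y/T\to\infty$. Therefore
$a=\inf\{y:\lambda TG_T(y)\le1\}$ satisfies the hypothesis.

Let $\mu_T(du)=\lambda T\tF_R(b/(u\wedge1))P(U\in du)$. Its total mass is
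$\lambda TG_T(a)\to1$. Put $\theta_T=q\tF_R(b)$. For $0<\delta<1$, the uniform
convergence theorem for $\tF_R$ and Lemma \ref{lem:kar} give
\[
\mu_T((\delta,1])/\theta_T\to\int_\delta^1u^\beta\,\pi_\alpha(du).
\]
Since $\beta\le\alpha$, the integral diverges as $\delta\downarrow0$. Hence
$\theta_T\to0$, and
\begin{equation}\label{eq:mu}
\int_{u>\e}(u\vee1)\,\mu_T(du)\le\theta_T\frac{E[U\vee1;U>\e]}{\tF_D(T)}\to0 .
\end{equation}
Conditioning on $U$ gives $K_T(f)=\int(u\vee1)J_T(u)\,\mu_T(du)$, where
\[
J_T(u)=E\hat f(u,R/y)/\tF_R(y),\qquad y=b/(u\wedge1)\ge b.
\]
By Lemma \ref{lem:kar} applied to $R$, the functions $J_T$ are uniformly
bounded for large $T$, and
\[
\limsup_{T\to\infty}\ \sup_{u\le\e}|J_T(u)-K_\beta^\Lambda(f)|
\le\pi_\beta(\Delta_\e).
\]
Combine this with \eqref{eq:mu} and let $\e\downarrow0$.

The statements about $\mathbb D$ and $\mathbb C$ follow from Theorem
\ref{thm:main}.
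\end{proof}

\noindent\textbf{Equal indices.} Let $\alpha=\beta$. If $ER^\alpha=\infty$, as
for Pareto rates, then every limit point of $q$ in (b) is $0$. The limit is
then stable L\'evy motion in all three regimes.

If $ER^\alpha<\infty$, both terms in (b) can be present. Let $R,D\ge1$ have
the same tail $\tF(y)\sim y^{-\alpha}(\ln y)^{-2}$. Then
\[
\tF_S(y)=2E[\tF(y/R);R\le\sqrt y]+\tF(\sqrt y)^2\sim2ER^\alpha\,\tF(y).
\]
Here dominated convergence applies because $\tF(y/r)\le Cr^\alpha\tF(y)$ for
$1\le r\le\sqrt y$ and large $y$; compare \citet{Cl}. So if $q\to1$ and $a=T$,
\[
X_T\Rightarrow Y_{\alpha,F_R}+(ER^\alpha)^{1/\alpha}\Lambda_\alpha
\]
in $\mathbb D$, with independent summands. For the same stream, the limit is
stable L\'evy motion both when $q\to0$ and when $q\to\infty$.

\medskip
We return to Setting (LR). Let $K^{[\alpha]}$ be the canonical measure of
$X^{[\alpha]}$. Put $h=T$ if $q_0>0$ and $h=a$ if $q_0=0$. Define the
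\emph{weight} of stream $j$ by
\[
\rho_j=\begin{cases}
\lambda_j\tF_j(h)/(\lambda\tF_D(h)),&\alpha_j<\beta,\\
\lambda_jT\,P(R_j(D_j\wedge T)>a),&\alpha_j\ge\beta.
\end{cases}
\]

\begin{thm}\label{thm:sharp}
Assume Setting (LR).
\begin{enumerate}[(a)]
\item If $\alpha_j<\beta$, then $K_T^{(j)}/\rho_j\to_1K^{[\alpha_j]}$.
\item $X_T$ converges to $X^{[\alpha_*]}$, in finite dimensional distributions
or equivalently in $\mathbb D$, if and only if
\begin{equation}\label{eq:sharp}
\rho_j\to0\quad\text{for every $j$ with }\alpha_j>\alpha_*.
\end{equation}
If \eqref{eq:sharp} holds and $q_0>0$, the convergence holds in $\mathbb C$.
\item Condition \eqref{eq:LR} implies \eqref{eq:sharp}.
\end{enumerate}
\end{thm}

\begin{proof}
We first check that
\begin{equation}\label{eq:slow}
a\to\infty,\quad a/T\to0,\quad\lambda T\tF_D(a)\to1\qquad\text{when }q_0=0.
\end{equation}
The first limit holds because $\tF_D\ge\min_j\tF_j>0$ and
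$\lambda T\to\infty$. Fix $0<v<1$. Since all $\alpha_j<2$, we have
$\tF_D(vy)\le v^{-2}\tF_D(y)$ for large $y$, uniformly in $T$. Hence
$\lambda T\tF_D(vT)\to0$, so that $a\le vT$ eventually. Also
$1<\lambda T\tF_D(va)\le v^{-2}\lambda T\tF_D(a)\le v^{-2}$ eventually. This
proves \eqref{eq:slow}.

\emph{Part (a).} The measure $K_T^{(j)}/\rho_j$ is the canonical measure of
stream $j$ run at intensity $\tilde\lambda=\lambda_j/\rho_j$. We have
$\tilde\lambda T\tF_j(h)=\lambda T\tF_D(h)$, which equals $q$ if $q_0>0$ and
tends to $1$ if $q_0=0$. Also $P(R_jD_j>y)\sim ER^{\alpha_j}\tF_j(y)$. If
$q_0>0$, apply Theorem \ref{thm:one}(b) or (c); the term $K^\Lambda$ in (b)
vanishes. If $q_0=0$, use \eqref{eq:slow} and apply Theorem \ref{thm:one}(a)
at intensity $\tilde\lambda/ER^{\alpha_j}$.

\emph{Part (b).} We first describe $K_T^{(j)}/\rho_j$ when
$\alpha_j\ge\beta$; note that $\beta<2$ then. Let $S$ and $G_T$ refer to
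stream $j$. The intensity $\tilde\lambda=\lambda_j/\rho_j$ satisfies
$\tilde\lambda TG_T(a)=1$.

If $q_0=\infty$, then $a/T\to\infty$, so
$\tilde\lambda T\tF_S(T)\ge\tF_S(T)/\tF_S(a)\to\infty$. Theorem
\ref{thm:one}(c)(iii) applies. If $q_0<\infty$, then eventually $a\le T$, and
\eqref{eq:G} gives $1\le\tilde\lambda T\tF_S(a)\le1/\tF_R(1)$. Along
subsequences, and up to a constant factor in the intensity, Theorem
\ref{thm:one}(a) or (b) applies.

Thus, for every $j$, each subsequence of $K_T^{(j)}/\rho_j$ has a further
subsequence converging in the sense $\to_1$. The limit is a positive multiple
of a measure from Theorem \ref{thm:one} with indices $(\alpha_j,\beta)$.

Assume \eqref{eq:sharp}. Then $K_T^{(j)}\to_10$ whenever $\alpha_j>\alpha_*$.
For $\alpha_j\ge\beta$ and large $T$, since $h\le T$,
\[
\rho_j\ge\frac{\lambda_j\tF_j(h)}{\lambda\tF_D(h)}\cdot
\lambda T\tF_D(h)\tF_R(a/h).
\]
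The second factor has a positive limit in each growth regime, so the first
tends to $0$. It follows that $\sum_{j:\alpha_j=\alpha_*}\rho_j\to1$. By (a),
$K_T\to_1K^{[\alpha_*]}$, and Theorem \ref{thm:main} gives the stated
convergence.

Conversely, suppose that $X_T$ converges to $X^{[\alpha_*]}$. By Theorem
\ref{thm:main}, $K_T\to K^{[\alpha_*]}$ weakly. Suppose that
$\rho_j\ge\eta>0$ along a subsequence, for some $j$ with $\alpha_j>\alpha_*$.
Then a nonzero limit point $K'$ of $K_T^{(j)}/\rho_j$ satisfies
$\eta K'\le K^{[\alpha_*]}$. Measures of the three types $K^\Lambda$, $K^B$,
$K^Y$ live on disjoint sets, so $K'$ has the same type as $K^{[\alpha_*]}$.
The inequality then yields $\pi_\kappa\le C\pi_{\alpha_*}$ for some $C$. Here
$\kappa=\alpha_j\wedge\beta$ for type $K^\Lambda$, and $\kappa=\alpha_j$
otherwise. (For type $K^Y$, restrict $r$ to a compact subset of $(0,\infty)$
charged by $K'$.) As $\kappa>\alpha_*$, this fails near the origin.

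\emph{Part (c).} Under \eqref{eq:LR} there is $\eta>0$ such that
$\tF_D(h)\ge\eta\min_{k:\alpha_k=\alpha_*}\tF_k(h)$ for large $T$. Since
$h\to\infty$, we get $\rho_j\to0$ when $\alpha_*<\alpha_j<\beta$.

If $\alpha_j\ge\beta$, choose a Pareto variable $D'$ of index
$\alpha'\in(\alpha_*,\beta)$ that is stochastically larger than $D_j$. Let
$K_T'$ be $K_T^{(j)}$ with $D_j$ replaced by $D'$. Since $w\ge1/2$ on
$[1,\infty)$, we have $\rho_j\le2\|K_T'\|$. The argument for (a) applies to
$K_T'$ and gives $\|K_T'\|=O(P(D'>h)/\tF_D(h))\to0$.
\end{proof}

In the example of Section \ref{sec:intro},
$\rho_2/\rho_1=T^{\kappa-\alpha_2}$, which proves the claims made there. We
finally drop the common rate law and the existence of a growth regime.

\begin{cor}\label{cor:all}
Consider a fixed finite number of regular streams with arbitrary indices
$(\alpha_j,\beta_j)$, centered by the mean, and let $\lambda T\to\infty$. For
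large $T$ there is a unique $a$ with $\|K_T\|=1$. With this $a$, the laws of
$X_T$ are relatively compact on $\mathbb D$. Every limit point is a nonzero
sum of independent constant multiples of limits from Theorem \ref{thm:one}, at
most one for each stream.
\end{cor}

\begin{proof}
As a function of $a$, $\|K_T\|$ decreases strictly and continuously from
$\lambda TE(U\vee1)$ to $0$. This gives the first statement.

Any subsequence has a further one along which each stream either has
$\lambda_jT$ bounded or falls under one case of Theorem \ref{thm:one}. In the
second case let $a_j\to\infty$ be its normalization and $K_j$ its limit
measure. We may assume that $a_*=\max_ja_j$ is attained by a fixed stream and
that all ratios $a_j/a_*$ converge.

Fix $v>0$ and normalize by $va_*$. A stream with bounded $\lambda_jT$ has
normalized mean load tending to $0$. Since $w(x)\le x$, its canonical mass
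also tends to $0$. For any other stream, the canonical mass under the
normalization $va_j$ converges to $\int(1+x^2)/(v^2+x^2)\,dK_j$. This integral
tends to $0$ as $v\to\infty$, and to $\int w^{-1}dK_j=\infty$ as
$v\downarrow0$. Hence $a/a_*$ stays in a compact subset of $(0,\infty)$, and
we may assume that it converges. Independence now gives convergence of the
finite dimensional distributions to a sum of the stated form. Theorem
\ref{thm:main} gives convergence in $\mathbb D$.
\end{proof}

\section{Technical lemmas}\label{sec:tech}

The following properties are immediate from the definition of $k_t$ and the
identity $\int L_t(s,u)ds=ut$. For all $u\in[0,\infty]$,
\begin{equation}\label{eq:k}
0\le k_t(s,u)\le(t\vee1)1_{[-1,t]}(s),\qquad\int k_t(s,u)\,ds=t.
\end{equation}
For $s\notin\{-1,0,t\}$, the map $u\mapsto k_t(s,u)$ is continuous on
$[0,\infty]$. The function $\psi$ is continuous and vanishes at $y=0$. It is
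bounded when $y$ ranges over a bounded subset of the closed upper half plane.

\begin{lem}\label{lem:fidi}
\begin{enumerate}[(i)]
\item $X_T$ satisfies \eqref{eq:chf} with the pair $(d_T,K_T)$.
\item Every pair $(d,K)$ is a limit of canonical pairs of networks.
\item Formula \eqref{eq:chf} defines a stochastically continuous process with
stationary increments. Convergence of pairs implies convergence of the finite
dimensional distributions.
\end{enumerate}
\end{lem}

\begin{proof}
Represent a session by $(s,u,x)$, where $(u,x)$ is its value of $(U,V)$ and
$T(u\vee1)s$ is its starting time. These points form
\begin{equation}\label{eq:prm}
\mathrm{PRM}\big(ds\,w(x)^{-1}K_T(du,dx)\big),
\end{equation}
and each contributes $xk_t(s,u)$ to $A(Tt)/a$. Also
$d_T=\int x^{-1}dK_T-c/a$. The exponential formula for Poisson sums and
\eqref{eq:k} now give (i).

For (ii), approximate $K$ weakly by finite sums $\sum_jm_j\delta_{(u_j,x_j)}$
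with $m_j,u_j,x_j\in(0,\infty)$. Such a sum equals $K_T$ if $a=1$ and
\[
D_j=Tu_j,\qquad R_j=\frac{x_j}{T(u_j\wedge1)},\qquad
\lambda_j=\frac{m_j}{T(u_j\vee1)w(x_j)}.
\]
Choose $c$ so that $d_T=d$.

By dominated convergence, the inner integral in \eqref{eq:chf} is a bounded
continuous function on $\cE$. So the right side of \eqref{eq:chf} is
continuous in $(d,K)$. It is also continuous in the $z_l$ and the $t_l$. Part
(iii) follows from (i), (ii), L\'evy's continuity theorem and the stationarity
of the increments of $X_T$.
\end{proof}

We next use Khinchine's theorem \citep[\S\S17--19]{GK}. The logarithm of an
infinitely divisible characteristic function has a unique representation
$i\delta z+\int\psi(y,z)\Gamma(dy)$, with $\Gamma$ a finite measure on $\R$
and $\psi$ given by the same formula for negative $y$. A sequence of such laws
converges if and only if the numbers $\delta$ converge and the measures
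$\Gamma$ converge weakly.

\begin{lem}\label{lem:compact}
Fix $t>0$. If $\{X_T(t)\}$ is tight, then every subsequence of $(d_T,K_T)$ has
a convergent subsequence. If $Z_{d,K}(t)$ is normal, then $K(\{x>0\})=0$.
\end{lem}

\begin{proof}
Writing $k=k_t(s,u)$, the Khinchine measure of $Z_{d,K}(t)$ is given by
\[
\Gamma(\varphi)=\iint\varphi(xk)\,\frac{k^2(1+x^2)}{1+x^2k^2}\,ds\,K(du,dx).
\]
The fraction is at least $1\wedge k^2$. Put $\kappa=t/(2+2t)$. By
\eqref{eq:k}, the set $\{s:k_t(s,u)\ge\kappa\}$ has length at least
$t/(2(t\vee1))$ for every $u$. Hence
\[
\Gamma([\kappa y,\infty))\ge\frac{\kappa^2t}{2(t\vee1)}\,K(\{x\ge y\}),
\qquad y\ge0.
\]
A normal law has $\Gamma$ concentrated at $0$, which proves the second claim.

If $\{X_T(t)\}$ is tight, its Khinchine measures are bounded and tight. As
$[0,\infty]$ is compact, the same is then true of the $K_T$. Along a
subsequence where $K_T$ converges, $Z_{0,K_T}(t)$ converges in law. Since
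$X_T(t)$ has the law of $d_Tt+Z_{0,K_T}(t)$, the numbers $d_T$ are bounded
along that subsequence.
\end{proof}

The next lemma recovers the whole process from its marginals.

\begin{lem}\label{lem:unique}
The laws of the variables $Z_{d,K}(t)$, $t>0$, determine $(d,K)$.
\end{lem}

\begin{proof}
The L\'evy measure of $Z(t)$ lives on $(0,\infty)$. So for $\theta>0$ the
expectation $Ee^{-\theta Z(t)}$ is finite, and it is given by the
L\'evy--Khinchine formula at $z=i\theta$ \citep[Theorem 25.17]{Sa}. Thus
\[
\Phi(t,\theta):=\ln Ee^{-\theta Z(t)}=-\theta td+\int\phi(t;u,x)\,K(du,dx),
\]
where $\phi(t;u,x)=\int\psi(x,i\theta k_t(s,u))\,ds$.

Let $0<u<\infty$, and let $F$ be twice continuously differentiable with
$F(0)=0$. The graph of $L_t(\cdot,u)$ is a trapezoid, so
\[
\int F(L_t(s,u))\,ds=|t-u|F(t\wedge u)+2\int_0^{t\wedge u}F(y)\,dy .
\]
The derivative of this expression in $t$ is $F(t\wedge u)+(u-t)_+F'(t)$. Its
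second derivative is $(u-t)_+F''(t)$. We take
$F(y)=\psi(x,i\theta y/(u\wedge1))$ and use
$\partial_v^2\psi(x,iv)=(1+x^2)e^{-xv}$, which holds also at $x=0$. This gives
\[
\partial_t^2\phi(t;u,x)=\theta^2\Big(1-\frac tu\Big)_+\frac{1+x^2}{u\wedge1}
\exp\Big(-\frac{\theta tx}{u\wedge1}\Big).
\]
The formula remains true at $u=\infty$, where $\phi=\psi(x,i\theta t)$. At
$u=0$ the function $\phi$ is linear in $t$.

For $t$ in a compact subinterval of $(0,\infty)$, both $\phi$ and
$\partial_t^2\phi$ are bounded uniformly on $\cE$. Hence so is
$\partial_t\phi$, and we may differentiate under the integral. Let $M$ be the
image of $(1+x^2)(u\wedge1)^{-1}1_{\{u>0\}}K(du,dx)$ under the bijection
$(u,x)\mapsto(u,r)=(u,x/(u\wedge1))$. Then
\begin{equation}\label{eq:second}
\partial_t^2\Phi(t,\theta)=\theta^2\int\Big(1-\frac tu\Big)_+e^{-\theta tr}
\,M(du,dr).
\end{equation}
Setting $\theta=v/t$ in \eqref{eq:second}, we see that the marginals determine
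\[
g_v(t)=\int(1-t/u)_+e^{-vr}M(du,dr),\qquad t,v>0.
\]
With $g_v'$ the right derivative,
\[
g_v(t)-tg_v'(t)=\int_{\{u>t\}}e^{-vr}M(du,dr).
\]
By uniqueness of Laplace transforms, $M((t,\infty]\times\cdot)$ is determined
for every $t>0$. So $M$ is determined, and with it $K$ on $\{u>0\}$.

Subtract this part from \eqref{eq:chf} for $Z(1)$. What remains is
$idz+\int\psi(x,z)K(\{0\}\times dx)$. By Khinchine's theorem it determines $d$
and $K$ on $\{u=0\}$.
\end{proof}

We turn to the paths. Large sessions contribute a monotone process. Small,
short sessions contribute an average of martingales, and small, long sessions
contribute a process with square integrable derivative.

\begin{lem}\label{lem:paths}
If $(d_T,K_T)\to(d,K)$, then $Z_{d,K}$ has a c\`adl\`ag version and
$X_T\Rightarrow Z_{d,K}$ in $\mathbb D$. Under \eqref{eq:nojump} the
convergence holds in $\mathbb C$.
\end{lem}

\begin{proof}
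Fix $\tau\ge1$ and $0<\e\le1$, and put $m=2\sup_T\|K_T\|$. Let
$\omega(g,\delta)$ be the modulus of continuity of $g$ on $[0,\tau]$. Using
the points \eqref{eq:prm}, write
\[
X_T(t)=I_T(t)+W_T'(t)+W_T''(t)+e_Tt .
\]
Here $I_T$ is the load of the sessions with $x>\e$, which is nondecreasing.
The processes $W_T'$ and $W_T''$ are the mean-centered loads of the sessions
with $x\le\e$ and, respectively, $u\le1$ and $u>1$. All three have stationary
increments. The constants
\[
e_T=d_T+\int_{\{x\le\e\}}x\,dK_T-\int_{\{x>\e\}}x^{-1}dK_T
\]
are bounded for fixed $\e$. Note that $\int_{\{x\le\e\}}x^2w(x)^{-1}dK_T\le m$.

\emph{Small sessions.} For $u\le1$ we have
$k_t(s,u)=\int_0^11_{\{0<s+vu\le t\}}dv$. Hence
$W_T'(t)=\int_0^1\xi_v(t)\,dv$, where $\xi_v(t)$ is the centered sum of the
marks $x$ of those sessions of $W_T'$ that satisfy $0<s+vu\le t$. The shift
$s\mapsto s+vu$ preserves the mean measure in \eqref{eq:prm}. So each $\xi_v$
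is a centered compound Poisson process. Its second and fourth cumulants at
time $t$ are at most $mt$ and $m\e^2t$. The inequalities of Jensen and Doob
give
\begin{equation}\label{eq:W1}
E\sup_{t\le\delta}|W_T'(t)|^4\le(4/3)^4(m\e^2\delta+3m^2\delta^2).
\end{equation}
Next, $W_T''(t)=\int_0^t\zeta(y)\,dy$, where $\zeta(y)$ is the centered sum of
the marks $x$ of those sessions of $W_T''$ that satisfy $us\le y\le us+u$.
This confines $s$ to an interval of length one, so $E\zeta(y)^2\le m$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:W2}
E\sup_{t\le\delta}|W_T''(t)|^2\le m\delta^2 .
\end{equation}
Put $W_T=X_T-I_T$. For $\delta\le1$, cover $[0,\tau]$ by at most
$2\tau/\delta$ intervals of length $\delta$. Stationarity of the increments,
Markov's inequality, \eqref{eq:W1} and \eqref{eq:W2} yield
\begin{equation}\label{eq:mod}
\lim_{\delta\downarrow0}\limsup_{T\to\infty}P(\omega(W_T,\delta)>\eta)\le C\e^2,
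\qquad\eta>0,
\end{equation}
where $C$ depends only on $m$, $\tau$ and $\eta$.

\emph{Tightness in $M_1$.} We use \citet[Theorem 12.12.3]{Wh}. A sequence is
$M_1$-tight on $[0,\tau]$ if its supremum norms are tight and the following
quantities tend to $0$ in probability as $T\to\infty$ and then
$\delta\downarrow0$:
\begin{itemize}
\item the supremum, over $t_1<t<t_2\le t_1+\delta$, of the distance from
$X_T(t)$ to the segment with endpoints $X_T(t_1)$ and $X_T(t_2)$;
\item the oscillations of $X_T$ on $[0,\delta]$ and on $[\tau-\delta,\tau]$.
\end{itemize}
Taking $\delta=\tau$ in \eqref{eq:W1} and \eqref{eq:W2} shows that
$\sup_{[0,\tau]}|W_T|$ is tight. By Lemma \ref{lem:fidi}, so is
$\sup_{[0,\tau]}I_T=X_T(\tau)-W_T(\tau)$.

Since $I_T$ is nondecreasing,
\[
X_T(t_1)-\omega(W_T,\delta)\le X_T(t)\le X_T(t_2)+\omega(W_T,\delta).
\]
So the first quantity is at most $\omega(W_T,\delta)$. The oscillation on
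$[0,\delta]$ is at most
\[
I_T(\delta)+\omega(W_T,\delta)\le|X_T(\delta)|+2\omega(W_T,\delta),
\]
and the oscillation on $[\tau-\delta,\tau]$ has the same law. By Lemma
\ref{lem:fidi}, $X_T(\delta)\Rightarrow Z_{d,K}(\delta)$, which tends to $0$
in probability as $\delta\downarrow0$. The listed quantities do not depend on
$\e$. Letting $\e\downarrow0$ in \eqref{eq:mod} therefore proves tightness.

A limit point has the finite dimensional distributions of $Z_{d,K}$ outside a
countable subset of $(0,\tau)$. Its right continuity and the stochastic
continuity of $Z_{d,K}$ extend this to all times. As $\tau$ is arbitrary, the
first assertion follows.

\emph{Tightness in $\mathbb C$.} Assume \eqref{eq:nojump}. For $0<v<\e$
consider the closed set
\[
F_v=\{u\le v,\ x\ge\e\}\cup\{x\ge1/v\}.
\]
Then $\limsup_TK_T(F_v)\le K(F_v)$, which tends to $0$ as $v\downarrow0$.
Only points with $-1\le s\le\tau$ affect $[0,\tau]$. The mean number of them
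in $F_v$ is at most $(1+\tau)K_T(F_v)/w(\e)$. The mean number with $x>\e$ is
at most $(1+\tau)m/w(\e)$. A session with $x>\e$ outside $F_v$ contributes a
function of $t$ with Lipschitz constant $x/(u\wedge1)\le v^{-2}$. Hence
\[
P(\omega(I_T,\delta)>\eta)\le\frac{1+\tau}{w(\e)}
\Big(K_T(F_v)+\frac{m\delta}{v^2\eta}\Big).
\]
Let $T\to\infty$, then $\delta\downarrow0$, then $v\downarrow0$. Combine the
result with \eqref{eq:mod} and let $\e\downarrow0$. This gives
$\lim_{\delta\downarrow0}\limsup_TP(\omega(X_T,\delta)>2\eta)=0$, which proves
tightness in $\mathbb C$.
\end{proof}

The last lemma is a standard form of Karamata's theorem.

\begin{lem}\label{lem:kar}
Let $\xi>0$ have tail in $RV_{-\kappa}$, and let
$0<\kappa_1<\kappa<\kappa_2$. If a Borel function $g$ on $(0,\infty)$ is
continuous almost everywhere and $|g(x)|\le C(x^{\kappa_1}\wedge
x^{\kappa_2})$, then
\[
Eg(\xi/y)/P(\xi>y)\to\pi_\kappa(g),\qquad y\to\infty.
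\]
\end{lem}

\begin{proof}
The measures $P(\xi/y\in\cdot)/P(\xi>y)$ converge vaguely to $\pi_\kappa$,
which handles each interval $[\delta,1/\delta]$. By Karamata's theorem
\citep[\S1.6]{BGT}, the integrals of $x^{\kappa_2}1_{\{x<\delta\}}$ and of
$x^{\kappa_1}1_{\{x>1/\delta\}}$ converge to the corresponding integrals
against $\pi_\kappa$. These vanish as $\delta\downarrow0$.
\end{proof}

\end{document}
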